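# Dimension-free performance guarantees for minimum-cost sensor selection under log-determinant constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sensor selection; Fisher information matrix; Approximation algorithms; Determinantal sampling

## Abstract

This paper studies the selection of a cheapest set of sensors whose Fisher information matrix (FIM) meets a log-determinant threshold at each of finitely many parameter values. Let $\Delta$ be the largest total rank, summed over these values, of the FIMs of a single sensor. For rational data and arbitrary nonnegative costs, we give a randomized algorithm that runs in expected polynomial time, meets every threshold exactly, and pays at most $\ln\Delta+O(\ln^{7/8}(2\Delta))$ times the optimum. The ratio depends on $\Delta$ alone. It does not involve the parameter dimension, the size of the optimal selection, the regularization, or the numerical data. It is therefore a constant for scalar measurements at a bounded number of parameter values. Improving the leading term $\ln\Delta$ by a constant factor is NP-hard. By contrast, the truncated greedy algorithm can lose a factor linear in $\Delta$. The results are theoretical, and the hidden constant is large.

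## 1. Introduction

A sensor network is often designed to a specification: a prescribed estimation accuracy must be reached with as little hardware as possible. When the measurements are nonlinear, the accuracy depends on the unknown parameter, so the specification is imposed on a grid of possible values. The designer then needs to know how close to the cheapest admissible network an efficient algorithm can be guaranteed to come.

### 1.1. Related prior works

Chepuri and Leus [2] treat this problem by convex relaxation. Cui, Liu, Leus and Wang [1], whose paper is our starting point, apply the truncation of Krause et al. [3] to the metric $\ln\det(F+\varepsilon I)$ and select sensors greedily. They observe that the auxiliary term $\varepsilon I$ spoils Wolsey's bounds [4], and they restart the analysis at the step where all FIMs become nonsingular. Their guarantee depends on that step and on the final gains of the greedy run.

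Rounding methods from experimental design mostly concern one matrix constraint with rank-one sensors. They approach the optimal criterion value when the budget is large compared with the dimension [5] or an effective dimension [6]. Lau and Zhou [7] dominate a fractional design exactly, at an additive cost proportional to the dimension times the largest sensor cost. This gives a constant ratio for unit costs and no prior information, since the optimum is then at least the dimension. With costs or priors, the additive term can far exceed the optimum.

For a scalar parameter, the problem is a covering integer program. Knapsack-cover inequalities [8] then give the ratio $O(\log(2\Delta))$ [9], and even $(1+o(1))\ln\Delta$ [10,11]. For several submodular constraints, the algorithms in [12,13] meet the thresholds approximately in general, and exactly for coverage functions. Logarithmic size guarantees with an exact target are also known for non-metric $k$-median [14]. These results do not cover exact determinant constraints.

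### 1.2. Contributions

1. We prove that finitely many log-determinant constraints can be met exactly within a factor $\ln\Delta+O(\ln^{7/8}(2\Delta))$ of the minimum cost (Theorem 1). Costs, priors and ranks are arbitrary. Bounded $\Delta$ gives a constant factor in every dimension and for every optimal network size.
2. We obtain this from a rounding theorem that does not use the costs (Theorem 2). It inflates the selection probability of each individual sensor by at most the same factor.
3. We show that the leading term is optimal, and that the greedy algorithm of [1] has no comparable guarantee. Under a standard complexity assumption, the A- and E-optimality criteria with priors admit no such guarantee either.

The outer scheme of sampling once and then repairing each constraint follows [11,12], and our cuts adapt those of [4,8]. The repair uses the regularized determinantal distribution of [6], which extends [5]. We also borrow a fixed-point iteration in the style of Lewis weights [16], the randomized Kaczmarz argument [17], and geodesic convexity of the log-determinant [18]. The inspection of large gains is related to [13,19]. The new part is a repair that restores a determinant constraint exactly, with inclusion probabilities that are exponentially small uniformly in the dimension.

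Section 2 states the problem and Section 3 describes the algorithm. Section 4 gives the guarantees, Section 5 lists applications, and Section 6 concludes. The longer proofs are in the appendices.

*Notations:* Sets are calligraphic, and $\preceq$ is the semidefinite order. For scalars or matrices indexed by sensors, a set argument denotes a sum, as in $x(\mathcal S)=\sum_{m\in\mathcal S}x_m$. We write $\ell(Q)=\ln\det Q$ and $z_+=\max(z,0)$.

## 2. Problem analysis and statement

### 2.1. Nonlinear measurement model

The sensors in $\mathcal M=\{1,\dots,M\}$ take independent measurements of $\theta\in\mathbb R^N$. At the grid point $\theta_d$, $d=1,\dots,D$, sensor $m$ has FIM $F_{m,d}\succeq0$. A selection $\mathcal S$ has information $B_d+F_d(\mathcal S)$, where $F_d(\mathcal S)=\sum_{m\in\mathcal S}F_{m,d}$. The matrix $B_d\succeq0$ may be zero, a prior, or the auxiliary term $\varepsilon I$. We define

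$$\Delta=\max_{m\in\mathcal M}\sum_{d=1}^D\operatorname{rank}F_{m,d}$$

and assume $\Delta\ge1$.

### 2.2. Performance metric

For $Q\succ0$ and $X\succeq0$, the gain from adding $X$ to $Q$ is

$$\delta(X\mid Q)=\ell(Q+X)-\ell(Q)=\int_0^1\operatorname{tr}\big((Q+sX)^{-1}X\big)\,ds. \tag{1}$$

It is nondecreasing in $X$ and nonincreasing in $Q$.

To cap a matrix $F\succeq0$ at a level $P\succ0$, we use the parallel sum $P:F=P-P(P+F)^{-1}P$ [15]. It satisfies

$$v^\top(P:F)v=\min_y\ \big\{(v-y)^\top P(v-y)+y^\top Fy\big\}.$$

Hence $0\preceq P:F\preceq P$ and $P:F\preceq F$. The parallel sum has the same rank as $F$, is monotone in $P$, and obeys $(sP):F\preceq s(P:F)$ for $s\ge1$. It commutes with invertible congruences, which also preserve gains.

### 2.3. Problem statement

Given costs $c_m\ge0$, consider

$$\mathbf P:\qquad\min_{\mathcal S\subseteq\mathcal M}c(\mathcal S)\quad\text{s.t.}\quad\ell\big(B_d+F_d(\mathcal S)\big)\ge\gamma_d,\quad d=1,\dots,D.$$

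The matrices, the costs and the numbers $e^{\gamma_d}$ are rational and given in binary. We assume that $\mathcal M$ is feasible and write OPT for the optimal cost. Problem $\mathbf P_1$ of [1] is the case $c_m=1$, $B_d=\varepsilon I$.

We may assume $B_d\succ0$. Indeed, scale each constraint so that its matrices are integral, and round $e^{\gamma_d}$ up to an integer. For $X\succeq0$ and $\varepsilon\le1$,

$$0\le\det(X+\varepsilon I)-\det X\le\varepsilon(1+\operatorname{tr}X)^N.$$

Some $\varepsilon$ of polynomial bit length makes this difference less than one for every selection. Adding this $\varepsilon I$ to $B_d$ leaves the feasible sets unchanged.

## 3. Sensor selection by sampling and repair

For an integer $T$, put

$$\eta=1/\lceil T^{1/8}\rceil,\qquad k=\eta^{-3},\qquad\xi=e^{-(1-8\eta)T}.$$

Let $T_0$ be an absolute constant, large enough for all inequalities below that involve $T$ alone. We take the least $T\ge T_0$ with $(2T+3)\Delta\xi\le1$. Since $\eta T\le T^{7/8}$,

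$$T\le\ln\Delta+O\big(\ln^{7/8}(2\Delta)\big). \tag{2}$$

Let $x\in[0,1]^M$ be a rational fractional selection. The sensors in $\mathcal A=\{m:x_m\ge1/T\}$ are always selected. A *sample* of a subset of $\mathcal M\setminus\mathcal A$ contains each member $m$ independently with probability $Tx_m$.

We now fix a grid point $d$ and drop its index. Put

$$B=B_d+F(\mathcal A),\qquad\mathcal L=\{m\notin\mathcal A:F_m\ne0\}.$$

The plan is to add a weak fictitious prior to $B$, with which a sample very probably exceeds the threshold by a small margin. A small random patch then makes the fictitious prior worth less than that margin.

### 3.1. Cuts

A *cut* is a vector $a\in[0,1]^M$ with $a^\top x<1$ and $a(\mathcal S)\ge1$ for every feasible $\mathcal S$.

**Lemma 1.** *Let $Q\succeq B$ and $r=\gamma-\ell(Q)>0$. Every feasible $\mathcal S$ satisfies*

$$\sum_{m\in\mathcal S\setminus\mathcal A}\min\{1,\delta(F_m\mid Q)/r\}\ge1.$$

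**Proof.** We have $\gamma\le\ell(Q+F(\mathcal S\setminus\mathcal A))\le\ell(Q)+\sum_{m\in\mathcal S\setminus\mathcal A}\delta(F_m\mid Q)$. The gains therefore sum to at least $r$, and this remains true when each is capped at $r$. □

The *test at $Q$* passes automatically if $r\le0$. Otherwise, round the coefficients in Lemma 1 upward to multiples $a_m\le1$ of $\eta/(2M)$, with error at most $\eta/M$, and set $a_m=0$ on $\mathcal A$. The test reports the cut $a$ if $a^\top x<1$, and passes otherwise. A passed test with $r>0$ gives

$$\sum_{m\in\mathcal L}x_m\min\{1,\delta(F_m\mid Q)/r\}\ge1-\eta. \tag{3}$$

### 3.2. The fictitious prior

The algorithm works in stages. A stage starts with a set $\mathcal V\subseteq\mathcal L$ and the rate

$$\mu=1-4\eta-x(\mathcal L\setminus\mathcal V).$$

It is carried out only if $\mu\ge2\eta$. For $P\succ0$ and $\mathcal V'\subseteq\mathcal V$, write

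$$G_m=P:F_m,\qquad W(\mathcal V')=\mu^{-1}\sum_{m\in\mathcal V'}x_mG_m.$$

**Lemma 2.** *One can compute in deterministic polynomial time a rational $P\succ0$ such that*

$$(1-\eta^2)P\preceq B+W(\mathcal V)\preceq(1+\eta^2)P. \tag{4}$$

**Proof.** See Appendix A. □

Fix this $P$ and order $\mathcal V$ by decreasing $\operatorname{tr}(P^{-1}G_m)$. Delete the shortest initial segment of $x$-mass at least $1/k$, or all of $\mathcal V$ if there is none. Call the remainder $\mathcal V_0$, and set $W_0=W(\mathcal V_0)$ and $w_0=\operatorname{tr}(P^{-1}W_0)$.

Call $\mathcal V'\subseteq\mathcal V$ *admissible* if $x(\mathcal V\setminus\mathcal V')\le1/k$. For such a set,

$$B+W_0\succeq P/2,\qquad B+W(\mathcal V')\succeq P/2,\qquad\operatorname{tr}\big(P^{-1}W(\mathcal V')\big)\ge w_0. \tag{5}$$

The first two bounds hold because deleting mass at most $2/k$ lowers $W(\mathcal V)$ by at most $\eta^2P$. The third follows from the ordering.

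Choose a margin $\nu\in[w_0/T,\,2w_0/T]$ with $e^\nu$ rational, and define

$$Q_0=B+T^{-3}W_0,\qquad\rho=\gamma+\nu-\ell(Q_0).$$

The term $T^{-3}W_0$ is the fictitious prior.

### 3.3. The patch

Let $t$ be a power of two with $e^{-(\mu-\eta)T}\le t\le2e^{-(\mu-\eta)T}$. Put $p_m=tx_m/\mu$, so that $t\le1/2$ and $p_m\le1/2$.

Given a sample $\mathcal R$ of $\mathcal V$, let $H=B+G(\mathcal R)$. Split each $G_m$ with $m\in\mathcal V\setminus\mathcal R$ into $\operatorname{rank}F_m$ rational rank-one semidefinite *pieces*, using an $LDL^\top$ factorization. For a set $\mathcal J$ of pieces, let $H_{\mathcal J}$ be $H$ plus their sum.

Let $\pi$ be the product distribution that includes each piece of sensor $m$ with probability $p_m$. Draw $\mathcal J$ with probability proportional to $\pi(\mathcal J)\det H_{\mathcal J}$. The *patch* consists of the sensors that have a piece in $\mathcal J$.

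The determinant is affine in the coefficient of each rank-one piece. Its mean over undecided pieces is therefore obtained by giving them the coefficients $p_m$. This allows $\mathcal J$ to be drawn one piece at a time from ratios of determinants.

**Algorithm 1: `Repair`.**

```
Input: x, a grid point, and a sample R of L
V ← L;  Y ← ∅
loop                                              (one stage)
    μ ← 1 − 4η − x(L \ V)
    if μ < 2η: return Y                           (abort)
    compute P, W_0, ν, Q_0, ρ as in Section 3.2
    draw a patch for R ∩ V and add it to Y
    Q ← Q_0;  V' ← V
    while V' is admissible, ℓ(Q) < γ + ν,
          and some m in V' has δ(F_m | Q) > ρ/k:
        remove the first such m from V'           (m is inspected)
        if m ∈ R: Q ← Q + F_m                     (m is a hit)
    if V' is admissible:
        run the test at B + W(V')
        return Y, and the cut if there is one
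    V ← V'
```

Each stage that leads to another inspects mass greater than $1/k$. Thus at most $k$ stages are carried out, and at most $k+1$ start. Each hit raises $\ell(Q)$ by more than $\rho/k$, so a stage has at most $k$ hits.

After exponentiation, the comparisons involving $\ell$ and $\delta$ are comparisons between rationals of polynomial length. With exact sampling of rational probabilities, `Repair` runs in expected polynomial time.

## 4. Theoretical performance analysis

### 4.1. State-of-the-art optimality guarantees

The algorithm `Avg.-Trunc.` of [1] repeatedly adds the sensor that most increases $\sum_d\min\{\ell(\varepsilon I+F_d(\mathcal S)),\gamma_d\}$. Suppose that it selects $K$ sensors with gains $\beta_1,\dots,\beta_K$, and that all FIMs are first nonsingular at step $N^*<K$. One form of [1, Theorem 2] is

$$K\le N^*+\mathrm{OPT}\,\big(1+\ln(\beta_{N^*+1}/\beta_K)\big).$$

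The next example shows that no analysis can turn this into a logarithmic bound in $\Delta$.

**Proposition 1.** *For every even $D$ there is a unit-cost instance with $N=1$, $\Delta=D$ and $\mathrm{OPT}\le3$ on which `Avg.-Trunc.` selects $D/2+1$ sensors for all sufficiently small $\varepsilon$.*

**Proof.** Index the grid by $(j,i)$ with $1\le j\le n=D/2$ and $i\in\{1,2\}$. Let $z_j=8^{-j}$, $\gamma_d=0$ and $\varepsilon\le z_n/2$. The nonzero FIMs are as follows.

- Sensor $0$ gives $1-z_j$ at every $(j,i)$.
- For $1\le j\le n$, sensor $j$ gives $z_j$ at $(j,1)$ and $(j,2)$.
- For $i=1,2$, sensor $o_i$ gives $z_j$ at $(j,i)$ for every $j$.

The set $\{0,o_1,o_2\}$ is feasible. The greedy algorithm first takes sensor $0$, which dominates all others. The remaining deficit at $(j,i)$ is $r_j=-\ln(1-z_j+\varepsilon)\in[z_j/2,\,8z_j/7]$, so $\sum_{j'>j}r_{j'}<r_j$.

After sensors $0,\dots,j-1$ are taken, sensor $j$ gains $2r_j$ and every other sensor gains less. Hence all of $0,\dots,n$ are selected. □

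### 4.2. Optimality guarantees independent of the dimension

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. On every feasible rational instance of $\mathbf P$, the algorithm runs in expected polynomial time and always returns a feasible $\mathcal S$ with*

$$c(\mathcal S)\le\big(\ln\Delta+C\ln^{7/8}(2\Delta)\big)\,\mathrm{OPT}.$$

The proof uses three lemmas about a single stage. The first shows that the patch is small and makes the fictitious prior almost worthless.

**Lemma 3.** *Let $\mathcal R$ be a sample of $\mathcal V$ and let $\mathcal Y$ be its patch. Then*

$$\Pr(m\in\mathcal Y)\le T^2t\,x_m\operatorname{rank}F_m,\qquad\Pr\Big(\delta\big(T^{-3}W_0\mid B+F(\mathcal R\cup\mathcal Y)\big)>\nu\Big)\le9T^2t.$$

**Proof.** See Appendix B. □

The second shows that the fractional gain stays large up to, and slightly beyond, the threshold.

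**Lemma 4.** *Suppose that $\rho>0$, that $\mathcal V'$ is admissible, and that the test at $B+W(\mathcal V')$ passes. Then every $Q\succeq B$ with $\ell(Q)\le\gamma+\nu+\rho/k$ satisfies*

$$\sum_{m\in\mathcal V'}x_m\,\delta(F_m\mid Q)\ge4\rho/k.$$

**Proof.** See Appendix C. □

**Lemma 5.** *Under the assumptions of Lemma 4, let $Q_1\succeq Q_0$ satisfy $\delta(F_m\mid Q_1)\le\rho/k$ for all $m\in\mathcal V'$. A sample $\mathcal R'$ of $\mathcal V'$ then satisfies*

$$\Pr\big(\ell(Q_1+F(\mathcal R'))<\gamma+\nu\big)\le e^{-T}.$$

**Proof.** See Appendix D. □

We now combine the stages.

**Proposition 2.** *Let $\mathcal R$ be a sample of $\mathcal L$ and let $\mathcal Y$ be the output of `Repair`. Then $\Pr(m\in\mathcal Y)\le\xi x_m\operatorname{rank}F_m$. Moreover, the probability that no cut is reported and $\mathcal A\cup\mathcal R\cup\mathcal Y$ violates the constraint is at most $\xi$.*

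**Proof.** The sequence of inspections and the stage parameters depend only on the outcomes of earlier inspections. They do not depend on the patches. Conditionally on those outcomes, the uninspected part of $\mathcal R$ is therefore still a sample.

Let $u$ be the mass inspected so far and $n$ the number of hits. Inspecting $m$ multiplies $e^{(T-1)u}T^{-n}$ by a factor with conditional mean

$$e^{(T-1)x_m}\big(1-(T-1)x_m\big)\le1.$$

Thus $e^{(T-1)u}T^{-n}$ is a supermartingale.

Let $u_j$ and $\mu_j=1-4\eta-u_j$ be the values at the start of stage $j$. We have $u_j\le1-6\eta+2/k\le1$ and $n\le k^2$. Optional stopping gives $\mathbb E[e^{Tu_j};\text{ stage }j\text{ starts}]\le eT^{k^2}$. Summing over the stages that start, and using $k^2\ln T=o(\eta T)$,

$$\mathbb E\sum_je^{-(\mu_j-\eta)T}\le(k+1)\,e\,T^{k^2}e^{-(1-5\eta)T}\le e^{-(1-6\eta)T}. \tag{6}$$

Apply Lemma 3 conditionally at the start of each stage that is carried out. By (6),

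$$\Pr(m\in\mathcal Y)\le2T^2e^{-(1-6\eta)T}x_m\operatorname{rank}F_m\le\xi x_m\operatorname{rank}F_m.$$

For the second claim, consider three events.

1. *The algorithm aborts.* Then one term of the sum in (6) exceeds $e^{-\eta T}$. This has probability at most $e^{-(1-7\eta)T}$.
2. *In some stage, the gain in Lemma 3 exceeds $\nu$.* By (6), this has probability at most $18T^2e^{-(1-6\eta)T}$.
3. *The final test passes, but $\ell(Q_0+F(\mathcal R\cap\mathcal V))<\gamma+\nu$ in the final stage.* At the end of the inner loop,
$$Q_0+F(\mathcal R\cap\mathcal V)=Q+F(\mathcal R\cap\mathcal V').$$
The event is impossible if $\ell(Q)\ge\gamma+\nu$. Otherwise $\rho>0$ and all gains in $\mathcal V'$ are at most $\rho/k$. Lemma 5, applied conditionally on all inspections, bounds the probability by $e^{-T}$.

These probabilities sum to at most $\xi$. Suppose that none of the events occurs and no cut is reported. Then $\widehat H=B+F(\mathcal R\cup\mathcal Y)$ satisfies, with the parameters of the final stage,

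$$\ell(\widehat H)=\ell(\widehat H+T^{-3}W_0)-\delta(T^{-3}W_0\mid\widehat H)\ge(\gamma+\nu)-\nu=\gamma.\qquad\square$$

**Theorem 2.** *Given a rational $x\in[0,1]^M$, one can return in expected polynomial time either a cut or a feasible set for $\mathbf P$. For each $m$, the probability of returning a set that contains $m$ is at most $(T+1)x_m$.*

**Proof.** Draw one sample of $\mathcal M\setminus\mathcal A$. For each $d$, run `Repair` on the restriction of this shared sample to the corresponding set $\mathcal L$.

If that attempt yields neither a cut nor a set meeting constraint $d$, repeat it with fresh independent samples of $\mathcal L$ until one does. Return a cut if any grid point produced one. Otherwise return the union of $\mathcal A$ with all samples and patches, which is feasible.

By Proposition 2, the $i$th fresh attempt for $d$ takes place with probability at most $\xi^i$, and $\sum_{i\ge1}\xi^i\le2\xi$. Given that it takes place, it contributes sensor $m$ with probability at most $(T+1)x_m\operatorname{rank}F_{m,d}$. A sensor $m\notin\mathcal A$ is therefore included with probability at most

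$$Tx_m+\sum_d\big(\xi+2\xi(T+1)\big)x_m\operatorname{rank}F_{m,d}\le\big(T+(2T+3)\Delta\xi\big)x_m\le(T+1)x_m.$$

For $m\in\mathcal A$, the bound holds because $Tx_m\ge1$. □

**Proof of Theorem 1.** Scale the costs to integers and fix an integer budget $b\ge0$. Suppose $x\in[0,1]^M$ has $c^\top x\le b$. By Markov's inequality, Theorem 2 returns a cut or a feasible set of cost at most $(T+2)b$ with probability at least $1/(T+2)$. We repeat it until one of these occurs.

Consider the polytope defined by $x\in[0,1]^M$, $c^\top x\le b$, and all inequalities $a^\top x\ge1$ that hold for feasible sets and whose coefficients are multiples of $\eta/(2M)$ in $[0,1]$. Each defining inequality has polynomial length. The ellipsoid method decides emptiness of such a polytope with polynomially many separation calls [20].

Use the procedure above to answer these calls, and stop if it returns a set. We obtain either a feasible set of cost at most $(T+2)b$ or a proof that the polytope is empty. In the second case $\mathrm{OPT}>b$, since otherwise the polytope would contain the indicator vector of an optimal set.

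Now bisect over $b$. Maintain $b_-<\mathrm{OPT}$ and a feasible set of cost at most $(T+2)b_+$, starting from $b_-=-1$ and $b_+=c(\mathcal M)$. When $b_+=b_-+1$, we have $b_+\le\mathrm{OPT}$. The theorem follows from (2). □

**Remark 1** (Necessity of the repair). Independent sampling alone cannot give Theorem 1, even for $\Delta=1$. Take $D=1$, $B_1=0$ and $\gamma_1=0$, with $n$ identical unit-cost sensors of FIM $e_ie_i^\top$ for each coordinate $i$. Let $x_m=1/n$. As $n\to\infty$, a sample is feasible with probability tending to $(1-e^{-T})^N$. Constant success probability thus needs $T\ge\ln N-O(1)$, and here $N=\mathrm{OPT}$. The patch removes this dependence on the dimension and on the optimal size.

### 4.3. Tightness of the guarantees

**Proposition 3.** *For large $\Delta$, it is NP-hard to approximate $\mathbf P$ within $\ln\Delta-O(\ln\ln\Delta)$. This holds with unit costs and either $N=1$ or $D=1$.*

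**Proof.** Trevisan [21] proved this hardness for set cover with sets of size at most $\Delta$. Make each set a sensor, and take $B_d=0$ and $\gamma_d=0$.

For $N=1$, make each element a grid point, and let $F_{m,d}$ indicate whether set $m$ contains $d$. For $D=1$, let $F_{m,1}$ be the diagonal indicator matrix of set $m$. In both cases the feasible selections are exactly the covers. □

These instances ask only that the FIMs be nonsingular. In terms of the worst-case ratio, reaching arbitrary determinant thresholds is therefore asymptotically no harder than achieving nonsingularity.

The other two criteria listed in [1] behave differently. The following reduction is in the spirit of [23].

**Proposition 4.** *Replace the constraint in $\mathbf P$ by a lower bound on the smallest eigenvalue, or by an upper bound on the trace of the inverse. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, no deterministic polynomial-time algorithm has a ratio polylogarithmic in $M$. This holds with a general prior, unit costs and $D=\Delta=1$.*

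**Proof.** Amaldi and Kann [22] proved such hardness for finding the fewest of given rational vectors $v_1,\dots,v_M$ whose span contains a given $z\ne0$. Put $\Pi=zz^\top/\|z\|^2$ and $V_{\mathcal S}=\sum_{m\in\mathcal S}v_mv_m^\top$.

Standard determinant bounds give a computable $\omega\in(0,1)$ of polynomial length that is a lower bound, for all $\mathcal S$, on two quantities: the nonzero eigenvalues of $V_{\mathcal S}$, and the squared distance from $z/\|z\|$ to the range of $V_{\mathcal S}$ when that distance is nonzero.

For the eigenvalue criterion, take the prior $I-\Pi$ and $F_m=v_mv_m^\top/\omega$. The smallest eigenvalue is at least one exactly when $V_{\mathcal S}\succeq\omega\Pi$, that is, when $z$ is spanned.

For the trace criterion, let $Z=\Pi+\omega I/(30N)$ and $L=10/\omega^2$. Take the prior $Z^{-2}$ and $F_m=LZ^{-1}v_mv_m^\top Z^{-1}$. The criterion equals $\operatorname{tr}(Z^2(I+LV_{\mathcal S})^{-1})$, which is within $\omega/5$ of the squared distance above. It is at most $\omega/2$ exactly when $z$ is spanned. □

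## 5. Applications: Sensor selection for localization and linear estimation

### 5.1. Localization networks

In the range model of [1], each sensor has a rank-one FIM at each grid point, so $\Delta\le D$. Theorem 1 gives the ratio $(1+o(1))\ln D$ as $D\to\infty$, uniformly over the geometry, noise levels, installation costs and $\varepsilon$.

If each sensor is informative at no more than $q$ grid points, then $\Delta\le q$. With a fixed sensing radius and grid spacing, the ratio is thus a constant, however large the surveillance area is.

### 5.2. Linear models

For a linear model with independent scalar Gaussian measurements, one constraint suffices and $\Delta=1$. Theorem 1 then reaches any attainable Bayesian D-optimality value at a cost within an absolute constant of the minimum. This holds for every prior, dimension and cost vector.

The same case includes a graph problem. By the matrix-tree theorem, it gives a constant-factor approximation for buying edges so that a graph has at least a prescribed weighted number of spanning trees.

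## 6. Conclusions

For sensor selection under finitely many exact log-determinant constraints, we have proved the approximation ratio $(1+o(1))\ln\Delta$, with matching NP-hardness. The ratio is constant when $\Delta$ is bounded, and it is independent of the auxiliary term, the dimension and the size of the optimal network.

The guarantee applies to the given grid and makes no claim between grid points. The algorithm uses the ellipsoid method and a large constant $T_0$, and we have not tested it numerically. A version with small constants and a running time close to that of greedy selection remains open.

## Appendix A. Proof of Lemma 2

Define $\Psi(P)=B+\mu^{-1}\sum_{m\in\mathcal V}x_m(P:F_m)$. This map is monotone and satisfies $\Psi(sP)\preceq s\Psi(P)$ for $s\ge1$.

The iterates $P_0=B$, $P_{i+1}=\Psi(P_i)$ increase and are bounded by $B+\mu^{-1}F(\mathcal V)$. The number $\Lambda=\delta(\mu^{-1}F(\mathcal V)\mid B)$ is polynomially bounded in the input length. Take a polynomially bounded integer $n>4\Lambda/\eta^2$. Some $i<n$ has $\ell(P_{i+1})-\ell(P_i)\le\eta^2/4$, and therefore

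$$P_i\preceq\Psi(P_i)\preceq e^{\eta^2/4}P_i.$$

To control the bit length, round each iterate to within factors $e^{\pm\eta^2/(8n)}$ in the semidefinite order. Polynomially many bits suffice because $\Psi(P)\succeq B$.

By the two properties of $\Psi$, applying it does not increase a multiplicative error. The computed iterate $\widetilde P_i$ and its image $\Psi(\widetilde P_i)$ are thus within factors $e^{\pm\eta^2/8}$ of $P_i$ and $\Psi(P_i)$. They are within $e^{\pm\eta^2/2}$ of each other, which implies (4). Condition (4) can be checked exactly at each step. □

## Appendix B. Proof of Lemma 3

We use a standard comparison. If $\phi\ge0$ is convex, $X_m$ are independent Bernoulli variables, and $Z_m$ are independent Poisson variables with the same means, then

$$\mathbb E\phi(X)\le\mathbb E\phi(Z). \tag{B.1}$$

This follows one coordinate at a time from $\phi(z)\ge\phi(0)+z(\phi(1)-\phi(0))$ on the nonnegative integers, with equality at $0$ and $1$.

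By a congruence, assume $P=I$, so that $0\preceq G_m\preceq I$.

*Step 1: a resolvent bound.* We show that, for every fixed $X\succeq0$ and $s>0$,

$$\mathbb E\Big(\operatorname{tr}\big(X(H+sI)^{-1}\big)-T\operatorname{tr}X\Big)_+\le\frac ts\operatorname{tr}X. \tag{B.2}$$

The expression inside the expectation is convex in the multiplicities of the sensors. By (B.1), we may let each $m\in\mathcal V$ arrive as a Poisson process of rate $x_m$ on $[0,T]$, and count every arrival in $H$.

Fix a vector $v=v(0)$. Between arrivals, let $\dot v(\tau)=-\frac\mu2Bv(\tau)$. At an arrival of $m$, multiply $v(\tau)$ by $I-G_m$. Such an arrival lowers the squared norm by at least $v(\tau^-)^\top G_mv(\tau^-)$, so

$$\sum_{\text{arrivals}}v(\tau^-)^\top G_mv(\tau^-)+\mu\int_0^Tv(\tau)^\top Bv(\tau)\,d\tau\le\|v\|^2. \tag{B.3}$$

By (4), $\mu B+\sum_{m\in\mathcal V}x_mG_m\succeq(\mu-\eta)I$. Hence $\mathbb E\|v(\tau)\|^2$ decays at rate at least $\mu-\eta$, and $\mathbb E\|v(T)\|^2\le t\|v\|^2$.

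We also have

$$v-v(T)=\sum_{\text{arrivals}}G_mv(\tau^-)+\frac\mu2\int_0^TBv(\tau)\,d\tau.$$

The Cauchy–Schwarz inequality and (B.3) give $(y^\top(v-v(T)))^2\le T\,(y^\top Hy)\,\|v\|^2$ for every $y$. Consequently

$$v^\top(H+sI)^{-1}v=\max_y\big\{2y^\top v-y^\top Hy-s\|y\|^2\big\}\le T\|v\|^2+\|v(T)\|^2/s.$$

Summing over a rank-one decomposition of $X$ proves (B.2).

*Step 2: inclusion probabilities.* Return to the actual sample and condition on $\mathcal R$. The normalizing constant of the patch distribution is $\det\bar H$, where $\bar H=H+tW(\mathcal V\setminus\mathcal R)$. Since $t\le1/2$ and $p_m\le1/2$,

$$\bar H\succeq H/2+t\big(B+W(\mathcal V)\big)\succeq(H+tI)/2. \tag{B.4}$$

A piece $E$ of sensor $m$ is drawn with probability

$$p_m\frac{\det(\bar H+(1-p_m)E)}{\det\bar H}\le p_m\big(1+\operatorname{tr}(\bar H^{-1}E)\big).$$

Sum over the pieces of $m$, use (B.4), and average over $\mathcal R$ using (B.2) with $X=G_m$ and $s=t$. As $\operatorname{tr}G_m\le\operatorname{rank}F_m$,

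$$\Pr(m\in\mathcal Y)\le p_m(2T+3)\operatorname{rank}F_m\le T^2t\,x_m\operatorname{rank}F_m.$$

*Step 3: the value of the fictitious prior.* For every vector $y$, affinity in each piece gives $\mathbb E_\pi\det(H_{\mathcal J}+yy^\top)=\det(\bar H+yy^\top)$. By the matrix determinant lemma, the patch distribution therefore satisfies

$$\mathbb E[H_{\mathcal J}^{-1}\mid\mathcal R]=\bar H^{-1}\preceq(2/t)I. \tag{B.5}$$

If $w_0=0$, there is nothing to prove. Otherwise, since $B+F(\mathcal R\cup\mathcal Y)\succeq H_{\mathcal J}$, it suffices to bound

$$\delta(T^{-3}W_0\mid H_{\mathcal J})=\int_0^{T^{-3}}\operatorname{tr}\big((H_{\mathcal J}+sW_0)^{-1}W_0\big)\,ds.$$

For $s\le1/2$, (5) gives $H_{\mathcal J}+sW_0\succeq(1-s)H+s(B+W_0)\succeq(H+sI)/2$. Splitting the integral at $t^2$, we bound it by $2T^{-2}w_0+\Xi$, where

$$\Xi=t^2\operatorname{tr}(H_{\mathcal J}^{-1}W_0)+2\int_{t^2}^1\Big(\operatorname{tr}\big(W_0(H+sI)^{-1}\big)-Tw_0\Big)_+ds.$$

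By (B.2), (B.5) and $t\ge e^{-T}$, we have $\mathbb E\,\Xi\le(2+4T)tw_0$. The gain can exceed $\nu\ge w_0/T$ only if $\Xi>w_0/(2T)$. By Markov's inequality, this has probability at most $2T(2+4T)t\le9T^2t$. □

## Appendix C. Proof of Lemma 4

Write $W'=W(\mathcal V')$, $P'=B+W'$ and $w'=\operatorname{tr}(P^{-1}W')$. Put

$$h(Q)=\sum_{m\in\mathcal V'}x_m\delta(F_m\mid Q),\qquad\sigma=h(P'),\qquad r=\gamma-\ell(P').$$

*Step 1: $\sigma$ controls $r$, $\nu$ and $\rho$.* We have $x(\mathcal L\setminus\mathcal V')\le1-4\eta-\mu+1/k$. Thus (3) gives

$$r\le\sigma/(\mu+2\eta), \tag{C.1}$$

which also holds when $r\le0$.

By (4), $P'+sG_m\preceq3P$ for $s\le1$. So (1) gives $\delta(F_m\mid P')\ge\delta(G_m\mid P')\ge\operatorname{tr}(P^{-1}G_m)/3$. Therefore $\sigma\ge\mu w'/3$, and $w_0\le w'\le3\sigma/\eta$.

By (5), $Q_0+sW'\succeq\max(s,T^{-3})P/2$ for $s\le1$. Hence

$$\ell(P')-\ell(Q_0)\le\delta(W'\mid Q_0)\le2w'(1+3\ln T).$$

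It follows that $\nu\le6\sigma/(\eta T)$ and

$$\rho=\nu+r+\ell(P')-\ell(Q_0)\le20\sigma\eta^{-1}\ln T.$$

For $T\ge T_0$, we conclude that

$$\nu\le\eta\sigma/40,\qquad\rho/k\le\eta\sigma/40. \tag{C.2}$$

*Step 2: gains decrease slowly above $P'$.* We claim that

$$h(Q')\ge\sigma-(\mu+\eta)\big(\ell(Q')-\ell(P')\big)\qquad\text{for all }Q'\succeq P'. \tag{C.3}$$

Since $P'\preceq(1+\eta^2)P$,

$$\sum_{m\in\mathcal V'}x_m(P':F_m)\preceq(1+\eta^2)\mu W'\preceq(\mu+\eta)P'. \tag{C.4}$$

Choose coordinates in which $P'=I$ and $Q'=e^L$, with $L\succeq0$ diagonal. Expansion in principal minors gives

$$\ln\det(I+e^{-sL}F_m)=\ln\sum_{J\subseteq\{1,\dots,N\}}\det\big((F_m)_{JJ}\big)\,e^{-s\operatorname{tr}L_{JJ}}.$$

This is convex in $s$, and its derivative at zero is $-\operatorname{tr}(L(I:F_m))$. Thus

$$\delta(F_m\mid Q')\ge\delta(F_m\mid P')-\operatorname{tr}\big(L(I:F_m)\big).$$

Summing with weights $x_m$, and using (C.4) and $\operatorname{tr}L=\ell(Q')-\ell(P')$, proves (C.3).

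*Step 3: $h$ controls the gain of $W'$.* Let $Q\succeq B$. By (5), $G_m\preceq P\preceq2(Q+W')$, so $Q+sG_m\preceq3(Q+sW')$ for $s\le1$. Formula (1) then yields

$$h(Q)\ge\sum_{m\in\mathcal V'}x_m\delta(G_m\mid Q)\ge\frac\mu3\,\delta(W'\mid Q). \tag{C.5}$$

*Step 4: conclusion.* Suppose also that $\ell(Q)\le\gamma+\nu+\rho/k$. Apply (C.3) to $Q'=Q+W'$ and use (C.2):

$$h(Q)\ge h(Q+W')\ge\sigma-(\mu+\eta)\big(\delta(W'\mid Q)+r+\eta\sigma/20\big).$$

By (C.5) and $\eta\le\mu$, we have $(\mu+\eta)\delta(W'\mid Q)\le6h(Q)$. By (C.1) and $\mu+2\eta\le1$, we have $(\mu+\eta)r\le(1-\eta)\sigma$. Therefore $7h(Q)\ge19\eta\sigma/20$, and

$$h(Q)\ge\eta\sigma/10\ge4\rho/k.\qquad\square$$

## Appendix D. Proof of Lemma 5

Define

$$\psi(Q)=\Big(\exp\big(1+k(\gamma+\nu-\ell(Q))/\rho\big)-1\Big)_+.$$

This function is convex because $\ell$ is concave. It exceeds one when $\ell(Q)<\gamma+\nu$, and it vanishes when $\ell(Q)\ge\gamma+\nu+\rho/k$. Also $\psi(Q_1)\le e^{k+1}$.

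Start at $Q_1$. For each $m\in\mathcal V'$, add $F_m$ at the arrivals of an independent Poisson process of rate $x_m$. At any state $Q$ reached, $y_m=k\delta(F_m\mid Q)/\rho$ lies in $[0,1]$. An arrival of $m$ multiplies $\psi$ by at most $e^{-y_m}\le1-y_m/2$.

Whenever $\psi(Q)>0$, Lemma 4 gives $\sum_mx_my_m/2\ge2$. The expectation of $\psi$ at time $T$ is therefore at most $e^{k+1-2T}\le e^{-T}$. By (B.1), the same bound holds for $\mathbb E\,\psi(Q_1+F(\mathcal R'))$. Markov's inequality completes the proof. □
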